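# A Short Proof for Fairness-Regularized Online Optimization with Switching Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

Online decisions often have to change slowly and also produce fair outcomes over a long horizon. Li, Han, Wierman and Ren showed that their algorithm FairOBD meets both goals: it is asymptotically $\frac12\bigl(1+\sqrt{1+4\beta_1/m}\bigr)$-competitive against an $(R,\delta)$-constrained offline optimum. We give a short, self-contained proof of their theorem, including its finite-horizon bound with every constant. First, we separate the switching cost from the fairness cost, using one inequality valid for arbitrary multipliers and another valid for arbitrary actions. Then, we let the curvature of the mirror map absorb the error in the fairness cost, so that no bound on the size of the multipliers is needed. Finally, the same calculation improves the additive term $\mathcal O(T^{-1/3})$ to $\mathcal O(\sqrt{R/T})$, which is optimal among dimension-free bounds.

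## 1 Introduction

In server provisioning, power scheduling and tracking, changing an action is itself expensive. Smoothed online optimization models this by adding a switching cost to the hitting cost of each round [3, 4], which ties every action to its predecessor.

Long-term fairness creates a second dependence. It is measured by a function of the average outcome over the whole episode, so its value is unknown while the actions are being chosen [1, 2, 5].

Li, Han, Wierman and Ren [6] treat both costs with the algorithm FairOBD. Their main theorem [6, Theorem 5.2] bounds its cost by a constant multiple of a constrained offline optimum, plus an explicit error. Their proof, the only one we know, has four lemmas and a concluding argument. It establishes a three-point inequality for mirror descent and uses it to bound the growth of the multipliers. It then carries all three costs through a joint drift inequality to an intermediate benchmark, and finally converts that benchmark into the real one.

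**Contributions.** We organize the analysis around a single quantity,

$$P=\sum_{t=1}^T\langle\kappa_t,\;A_tx_t^*-A_tx_t\rangle .$$

This is the difference between the offline and online outcomes, priced at the algorithm's multipliers $\kappa_t$. Two observations shorten the proof.

First, the switching cost and the fairness cost can be analyzed separately. The excess hitting and switching cost is at most $P$, whatever the multipliers are. The excess fairness cost is at most $-P$ plus an error, whatever the actions are. Adding the two bounds proves the theorem, with no joint drift inequality or intermediate benchmark.

Second, the growth of the multipliers need not be bounded. In [6], such a bound serves to show that the average outcome is close to the average auxiliary variable. Call their distance $\sigma$. The mismatch costs at most $L\sigma$ in fairness, but the mirror step yields a gain proportional to $\eta T\sigma^2$. The net loss is small for every value of $\sigma$, so we never have to show that $\sigma$ is small.

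The complete proof is in Appendix B and invokes no result from the literature. It also yields the theorem of [6] without switching costs, and a faster rate in both settings. Appendix A contains two examples on sharpness, which the proof does not use.

## 2 Related Works

**Smoothed online optimization.** Online Balanced Descent is due to Chen, Goel and Wierman [3]. Goel, Lin, Sun and Wierman [4] introduced its regularized version, R-OBD, and proved that it has the optimal competitive ratio for strongly convex hitting costs and quadratic switching costs. Zhang, He, Jiang and Lu [12] analyze related greedy rules under weaker growth conditions. These works have no fairness cost. Our Lemma B.1 is the R-OBD potential argument of [4] (see also [10]) with a linear term carried along. Its elementary inequalities also appear inside the proof in [6].

**Online optimization with fairness and long-term constraints.** Auxiliary variables and frame-based comparisons appear in Neely's universal scheduling [8], and our frame estimate is the one used in [6]. Agrawal and Devanur [1], Jenatton, Huang, Csiba and Archambeau [5], and Balseiro, Lu and Mirrokni [2] control non-additive objectives through the regret of a dual learner, without switching costs. Lemma B.2 follows that principle.

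Telescoping the conjugate of the mirror map is a standard technique [9]. Retaining a squared cumulative violation in a regret inequality is an idea used by Mahdavi, Jin and Yang [7]. Si Salem, Iosifidis and Neglia [11] prove an $\Omega(T^{-1/2})$ lower bound for a different long-term fairness model. Our contribution is to show that these tools remove the longest steps in the analysis of FairOBD and strengthen its guarantee.

## 3 Problem Formulation

We use the model of [6]. In round $t\in[T]$, the agent sees a hitting cost $f_t$ and a matrix $A_t\in\mathcal A\subset\mathbb R^{M\times N}$, and then commits to $x_t\in\mathcal X\subset\mathbb R^N$. Given an initial action $x_0$, it pays

$$\operatorname{cost}(x_{1:T})=\frac1T\sum_{t=1}^T\bigl[f_t(x_t)+d(x_t,x_{t-1})\bigr]+g\Bigl(\frac1T\sum_{t=1}^TA_tx_t\Bigr).$$

Norms are Euclidean unless marked otherwise.

### 3.1 Assumptions

**Assumption 3.1.**

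- The set $\mathcal X$ is closed and convex, and each $f_t$ is continuous and non-negative on it.
- The switching cost is $d(x,x')=\frac{\beta_1}{2}\|x-x'\|^2$, with $\beta_1\ge0$.
- The outcomes $Ax$, for $A\in\mathcal A$ and $x\in\mathcal X$, lie in a compact convex set $\mathcal Z$ of diameter at most $Z$.
- The fairness cost $g$ is non-negative, convex and $L$-Lipschitz on $\mathcal Z$.

In [6], $\mathcal Z$ is the set of outcomes itself, and convexity of the two sets is left implicit. The proof there uses quadratic growth around a minimizer over $\mathcal X$, takes averages of outcomes as points of $\mathcal Z$, and applies the Lipschitz bound to averages. We use convexity of the sets for exactly these purposes. Appendix A.2 shows that the theorem can fail for a non-convex $\mathcal Z$. Closedness plays no role beyond the existence of the algorithm's minimizers, which we take for granted as in [6].

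## 4 The Hardness of Long-term Fairness

No online algorithm has a bounded competitive ratio against the unrestricted offline optimum [6, Theorem 4.2]. This motivates the following benchmark from [6].

**Definition 4.1 ($(R,\delta)$-OPT).** Let $T=RK$, and divide $[T]$ into consecutive frames $I_1,\dots,I_K$ of length $R$. A sequence $x^*_{1:T}\in\mathcal X^T$, started from $x_0^*=x_0$, is *$(R,\delta)$-feasible* if

$$\sum_{k=1}^K\Bigl\|\sum_{t\in I_k}A_tx_t^*-\frac RT\sum_{t=1}^TA_tx_t^*\Bigr\|\le\delta. \tag{1}$$

The benchmark $(R,\delta)$-OPT is a feasible sequence of least cost.

**Definition 4.2 (Asymptotic competitive ratio).** An algorithm is *asymptotically $C$-competitive* if $\operatorname{cost}(\mathrm{ALG})\le C\cdot\operatorname{cost}(\mathrm{OPT})+o(1)$ as $T\to\infty$, uniformly over instances with the same constants.

Some additive error is unavoidable, even when $\delta=0$.

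**Theorem 4.3.** *Fix $m,L,Z>0$, $\beta_1\ge0$, $C\ge1$, an even $R$, and $T=RK$. For every deterministic online algorithm, there is an instance with $M=K$ and $m$-strongly convex hitting costs on which*

$$\operatorname{cost}(\mathrm{ALG})\ge C\cdot\operatorname{cost}\bigl((R,0)\text{-OPT}\bigr)+\frac{LZ}{5}\sqrt{\frac RT}.$$

The proof, in Appendix A.1, forces an imbalance in a new coordinate during each frame.

## 5 FairOBD: Separating Smoothness from Fairness

### 5.1 Algorithm Design

We analyze Algorithm 1 of [6] without modification. Its parameters are weights $\lambda_1,\lambda_2\ge0$, a learning rate $\eta>0$, an initial multiplier $\kappa_1\in\mathbb R^M$, and an $l$-strongly convex, $\beta_2$-smooth function $h:\mathbb R^M\to\mathbb R$. Thus $0<l\le\beta_2$, and the Bregman divergence satisfies

$$\frac l2\|s\|^2\le V_h(\kappa+s,\kappa):=h(\kappa+s)-h(\kappa)-\langle\nabla h(\kappa),s\rangle\le\frac{\beta_2}2\|s\|^2. \tag{2}$$

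**Algorithm 1 (FairOBD [6]).** In round $t$, let $v_t$ minimize $f_t$ over $\mathcal X$, and compute

$$x_t\in\arg\min_{x\in\mathcal X}\ f_t(x)+\lambda_1d(x,x_{t-1})+\frac{\lambda_2}2\|x-v_t\|^2+\langle\kappa_t,A_tx\rangle, \tag{3}$$

$$z_t\in\arg\min_{z\in\mathcal Z}\ g(z)-\langle\kappa_t,z\rangle, \tag{4}$$

$$\kappa_{t+1}=\arg\min_{\kappa\in\mathbb R^M}\ \langle z_t-A_tx_t,\kappa\rangle+\frac1\eta V_h(\kappa,\kappa_t). \tag{5}$$

### 5.2 Performance Analysis

Both guarantees below have the error term

$$E=\frac{\eta Z^2R}{2l}+\min\{B_1,B_2\}+\frac{L\delta}T,$$

where

$$B_1=Z\|\kappa_1\|+\beta_2L\sqrt{\frac1T\Bigl(\frac{Z^2}{l^2}+\frac{2LZ}{\eta l}+\frac{2Z\|\kappa_1\|}{\eta^2l}\Bigr)},\qquad B_2=\frac{\beta_2(L+\|\kappa_1\|)^2}{2\eta T}.$$

Taking $B_1$ in the minimum gives exactly the bounds of Theorems 5.1 and 5.2 of [6]. The alternative $B_2$ is the improvement. In both theorems, Assumption 3.1 holds, $\eta>0$ and $\kappa_1$ are arbitrary, $x_{1:T}$ is produced by FairOBD, and $x^*_{1:T}$ is any $(R,\delta)$-feasible sequence.

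**Theorem 5.1 (No switching cost).** *If $\beta_1=0$ and $\lambda_1=\lambda_2=0$, then* $\operatorname{cost}(x_{1:T})\le\operatorname{cost}(x^*_{1:T})+E$.

**Theorem 5.2 (Main theorem).** *Let every $f_t$ be $m$-strongly convex, with $m>0$, and let $\lambda_1\in(0,1]$ and $\lambda_2\ge0$. Then*

$$\operatorname{cost}(x_{1:T})\le C\cdot\operatorname{cost}(x^*_{1:T})+\frac E{\lambda_1},\qquad C=\max\Bigl\{\frac{m+\lambda_2}{m\lambda_1},\ 1+\frac{\lambda_1\beta_1}{m+\lambda_2}\Bigr\}. \tag{6}$$

*Moreover:*

1. *If $R$ is fixed, $\eta=\Theta(T^{-1/3})$ and $\|\kappa_1\|=\mathcal O(1/T)$, then $E=\mathcal O(T^{-1/3})+L\delta/T$.*
2. *If $\eta=\Theta((RT)^{-1/2})$ and $\|\kappa_1\|=\mathcal O(1)$, then $E=\mathcal O(\sqrt{R/T})+L\delta/T$.*
3. *Let $C_*=\frac12\bigl(1+\sqrt{1+4\beta_1/m}\bigr)$, and fix weights with $m+\lambda_2=\lambda_1mC_*$. If $\delta=o(T)$, then FairOBD is asymptotically $C_*$-competitive in case 1, and also in case 2 whenever $R=o(T)$.*

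Items 1 and 3 recover the asymptotic statements of [6]. Item 2 gives a faster rate and allows any fixed initial multiplier. For example, take $h=\frac12\|\cdot\|^2$, $\kappa_1=0$, $\lambda_1=1$, $\lambda_2=m(C_*-1)$ and $\eta=L/(Z\sqrt{RT})$, where $L,Z>0$. Then

$$\operatorname{cost}(x_{1:T})\le C_*\operatorname{cost}(x^*_{1:T})+LZ\sqrt{\frac RT}+\frac{L\delta}T .$$

The middle term matches Theorem 4.3 up to a factor of five.

The shorter proof and the better rate have the same source. The proof of [6, Lemma D.4] discards the negative term $-V_h(\kappa_1,\kappa_{T+1})/\eta$, and then needs a separate upper bound on this same divergence [6, Lemma D.2]. We keep the corresponding negative term, in (13) below.

## 6 Conclusion

The guarantee for FairOBD is the sum of two independent inequalities, one for the actions and one for the multipliers. The switching cost appears only in the first and the fairness cost only in the second. This recovers the bounds of [6] and shows that the same algorithm, with a smaller learning rate, attains the optimal dimension-free rate in $R/T$.

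## 7 Limitation and Impact Statements

Like [6], the main theorem concerns strongly convex hitting costs and quadratic switching costs. Theorem 4.3 lets the dimension grow with $T/R$, so it does not exclude faster rates in fixed dimension. This work analyzes an existing algorithm and contains no experiments.

## References

[1] S. Agrawal and N. R. Devanur. Fast algorithms for online stochastic convex programming. *SODA*, 2015. arXiv:1410.7596.

[2] S. Balseiro, H. Lu and V. Mirrokni. Regularized online allocation problems: Fairness and beyond. *ICML*, 2021. arXiv:2007.00514.

[3] N. Chen, G. Goel and A. Wierman. Smoothed online convex optimization in high dimensions via online balanced descent. *COLT*, 2018. arXiv:1803.10366.

[4] G. Goel, Y. Lin, H. Sun and A. Wierman. Beyond online balanced descent: An optimal algorithm for smoothed online optimization. *NeurIPS*, 2019. arXiv:1905.12776.

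[5] R. Jenatton, J. Huang, D. Csiba and C. Archambeau. Online optimization and regret guarantees for non-additive long-term constraints. arXiv:1602.05394, 2016.

[6] P. Li, Y. Han, A. Wierman and S. Ren. Fairness-regularized online optimization with switching costs. *NeurIPS*, 2025. arXiv:2512.11131.

[7] M. Mahdavi, R. Jin and T. Yang. Trading regret for efficiency: Online convex optimization with long term constraints. *JMLR* 13, 2012. arXiv:1111.6082.

[8] M. J. Neely. Universal scheduling for networks with arbitrary traffic, channels, and mobility. *IEEE CDC*, 2010.

[9] S. Shalev-Shwartz. Online learning and online convex optimization. *Foundations and Trends in Machine Learning* 4(2), 2012.

[10] G. Shi, Y. Lin, S.-J. Chung, Y. Yue and A. Wierman. Online optimization with memory and competitive control. *NeurIPS*, 2020. arXiv:2002.05318.

[11] T. Si Salem, G. Iosifidis and G. Neglia. Enabling long-term fairness in dynamic resource allocation. arXiv:2208.05898, 2022.

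[12] L. Zhang, L. He, W. Jiang and S. Lu. Revisiting smoothed online learning: Competitive ratio, dynamic regret with switching cost, and best of both worlds. arXiv:2610.24370, 2026.

# Appendix

## A Proof of the Lower Bounds

### A.1 Proof of Theorem 4.3

Take $\mathcal X=[-\epsilon,\epsilon]\times\{1\}$, $x_0=(0,1)$, $f_t(x)=\frac m2\|x-x_0\|^2$ and $g=L\|\cdot\|$. Let $\mathcal Z$ be the ball of radius $Z/2$ about the origin in $\mathbb R^K$, and let $\mathcal A$ consist of all matrices mapping $\mathcal X$ into it. Write $e_k$ for the $k$-th unit vector.

In the first half of frame $k$, present $A_tx=\frac Z{2\epsilon}x^{(1)}e_k$. Let $\xi_k\in\{\pm1\}$ be the sign of the sum of the algorithm's values $x_t^{(1)}$ over that half, with either sign allowed if the sum is zero. In the second half, present $A_tx=\frac Z2\xi_kx^{(2)}e_k$.

Every coordinate of $\sum_tA_tx_t$ then has absolute value at least $RZ/4$. The algorithm therefore pays at least

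$$\frac LT\cdot\frac{RZ}4\sqrt K=\frac{LZ}4\sqrt{\frac RT}.$$

The offline sequence that plays $(-\xi_k\epsilon,1)$ throughout frame $k$ has all frame sums equal to zero. It is $(R,0)$-feasible and costs at most $(m/2+2\beta_1)\epsilon^2$. Taking $\epsilon$ small enough proves the claim. ∎

### A.2 Convexity of $\mathcal Z$ cannot be dropped

Take $\mathcal X=[0,1]\times\{1\}$ and $A_t=\operatorname{diag}(1,(-1)^t)$, and let $\mathcal Z=[0,1]\times\{\pm1\}$ be the set of outcomes. Let $g=\|\cdot\|_\infty$, $x_0=(1,1)$ and $f_t(x)=\frac12\|x-x_0\|^2$. With $\beta_1=\frac34$, $\lambda_1=1$ and $\lambda_2=\frac12$, we have $C=C_*=\frac32$.

Since $g\equiv1$ on $\mathcal Z$, the sequence $\kappa_t=0$, $x_t=x_0$, $z_t=A_tx_0$ is a valid run of FairOBD, and it costs $1$. For even $T$, the constant action $(0,1)$ is $(2,0)$-feasible and costs $\frac12+\frac3{8T}$. For $\eta=T^{-1/3}$, the right side of (6) thus tends to $\frac34<1$.

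## B Proof of Asymptotic Competitive Ratio for FairOBD

Write $y_t=A_tx_t$ and $c_t=f_t(x_t)+d(x_t,x_{t-1})$, and define $y_t^*$ and $c_t^*$ in the same way from $x^*_{1:T}$. A bar denotes an average over $[T]$, so $\operatorname{cost}(x_{1:T})=\bar c+g(\bar y)$. Recall that $P=\sum_t\langle\kappa_t,y_t^*-y_t\rangle$.

The first lemma uses only rule (3), and holds for arbitrary multipliers.

**Lemma B.1.** *Under the hypotheses of Theorem 5.2,* $\ \lambda_1\bar c\le\lambda_1C\,\bar c^*+P/T$.

*Proof.* Put $a=m+\lambda_2$, $b=\lambda_1\beta_1$ and $\Phi_t=\frac{a+b}2\|x_t^*-x_t\|^2$. The objective in (3) is $(a+b)$-strongly convex on the convex set $\mathcal X$, so its value at $x_t^*$ exceeds its minimum by at least $\Phi_t$. That minimum is at least $\lambda_1c_t+\langle\kappa_t,y_t\rangle$, because $f_t\ge0$ and $\lambda_1\le1$. Hence

$$\lambda_1c_t+\Phi_t\le\Bigl[f_t(x_t^*)+\frac{\lambda_2}2\|x_t^*-v_t\|^2\Bigr]+\frac b2\|x_t^*-x_{t-1}\|^2+\langle\kappa_t,y_t^*-y_t\rangle .$$

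Strong convexity also gives $\frac m2\|x_t^*-v_t\|^2\le f_t(x_t^*)$, so the bracket is at most $\frac amf_t(x_t^*)$. For the next term, let $p=x_t^*-x_{t-1}^*$ and $q=x_{t-1}^*-x_{t-1}$. From $2b\langle p,q\rangle\le\frac{b^2}a\|p\|^2+a\|q\|^2$ we get

$$\frac b2\|p+q\|^2\le\lambda_1\Bigl(1+\frac ba\Bigr)d(x_t^*,x_{t-1}^*)+\Phi_{t-1}.$$

Both $a/m$ and $\lambda_1(1+b/a)$ are at most $\lambda_1C$. Therefore

$$\lambda_1c_t+\Phi_t-\Phi_{t-1}\le\lambda_1Cc_t^*+\langle\kappa_t,y_t^*-y_t\rangle .$$

Average over $t$, using $\Phi_0=0\le\Phi_T$. ∎

The second lemma uses only rules (4) and (5), and holds for arbitrary actions.

**Lemma B.2.** *If $x^*_{1:T}$ is $(R,\delta)$-feasible, then* $\ g(\bar y)\le g(\bar y^*)-P/T+E$.

*Proof.* Let $\sigma=\|\bar y-\bar z\|\le Z$ and $\theta_t=\nabla h(\kappa_t)$. The first-order condition for (5) and strong convexity of $h$ give

$$\theta_{t+1}-\theta_t=\eta(y_t-z_t),\qquad\|\kappa_{t+1}-\kappa_t\|\le\frac{\eta Z}l. \tag{7}$$

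Let $H(\theta)=\sup_\kappa\{\langle\theta,\kappa\rangle-h(\kappa)\}$ be the conjugate of $h$. For $\theta=\theta_t$ the supremum is attained at $\kappa_t$, so substituting $\kappa=\kappa_t+s$ gives

$$H(\theta_t+u)-H(\theta_t)-\langle\kappa_t,u\rangle=\sup_s\bigl\{\langle u,s\rangle-V_h(\kappa_t+s,\kappa_t)\bigr\}.$$

By (2), it follows that for every $u\in\mathbb R^M$,

$$\frac{\|u\|^2}{2\beta_2}\le H(\theta_t+u)-H(\theta_t)-\langle\kappa_t,u\rangle\le\frac{\|u\|^2}{2l}. \tag{8}$$

Let $w_t\in\mathcal Z$ be the average of $y^*$ over the frame containing $t$. Then (1) reads

$$\sum_t\|w_t-\bar y^*\|\le\delta. \tag{9}$$

We bound the three parts of $P/T$ given by the splitting

$$y_t^*-y_t=(y_t^*-w_t)+(w_t-z_t)+(z_t-y_t). \tag{10}$$

*First part.* The vectors $y_t^*-w_t$ have norm at most $Z$ and sum to zero on each frame. On a frame starting at round $\tau$, we may therefore replace $\kappa_t$ by $\kappa_t-\kappa_\tau$, whose norm is at most $(t-\tau)\eta Z/l$ by (7). The average of $t-\tau$ is $(R-1)/2$, so

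$$\frac1T\sum_t\langle\kappa_t,y_t^*-w_t\rangle\le\frac{\eta Z^2(R-1)}{2l}. \tag{11}$$

*Second part.* Rule (4) gives $\langle\kappa_t,w_t-z_t\rangle\le g(w_t)-g(z_t)$. By (9), the average of $g(w_t)$ is at most $g(\bar y^*)+L\delta/T$. By Jensen's inequality, the average of $g(z_t)$ is at least $g(\bar z)\ge g(\bar y)-L\sigma$. Thus

$$\frac1T\sum_t\langle\kappa_t,w_t-z_t\rangle\le g(\bar y^*)-g(\bar y)+\frac{L\delta}T+L\sigma. \tag{12}$$

*Third part.* Apply the lower bound in (8) to the whole displacement $\theta_{T+1}-\theta_1=\eta T(\bar y-\bar z)$, and the upper bound to each of its $T$ steps:

$$-\eta T\|\kappa_1\|\sigma+\frac{(\eta T\sigma)^2}{2\beta_2}\le H(\theta_{T+1})-H(\theta_1)\le\eta\sum_t\langle\kappa_t,y_t-z_t\rangle+\frac{T\eta^2Z^2}{2l}.$$

Dividing by $\eta T$ and rearranging,

$$\frac1T\sum_t\langle\kappa_t,z_t-y_t\rangle\le\frac{\eta Z^2}{2l}+\|\kappa_1\|\sigma-\frac{\eta T\sigma^2}{2\beta_2}. \tag{13}$$

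Adding (11), (12) and (13), we obtain

$$\frac PT+g(\bar y)-g(\bar y^*)\le\frac{\eta Z^2R}{2l}+\frac{L\delta}T+Q,\qquad Q=(L+\|\kappa_1\|)\sigma-\frac{\eta T\sigma^2}{2\beta_2}.$$

Maximizing this quadratic over $\sigma$ gives $Q\le B_2$. Also, $Q-\|\kappa_1\|\sigma$ is at most both $LZ$ and $\beta_2L^2/(2\eta T)$, hence at most their geometric mean. Since $\sigma\le Z$ and $l\le\beta_2$,

$$Q\le Z\|\kappa_1\|+\beta_2L\sqrt{\frac{LZ}{2\eta\beta_2T}}\le B_1 .$$

Thus $Q\le\min\{B_1,B_2\}$, which proves the lemma. ∎

### B.1 Proof of Theorem 5.1

Here $c_t=f_t(x_t)$, and (3) gives $c_t\le c_t^*+\langle\kappa_t,y_t^*-y_t\rangle$ directly, without convexity of $f_t$ or $\mathcal X$. Average over $t$ and add Lemma B.2. ∎

### B.2 Proof of Theorem 5.2

Add Lemmas B.1 and B.2, so that $P$ cancels. Since $g\ge0$ and $\lambda_1\le1\le\lambda_1C$,

$$\lambda_1\operatorname{cost}(x_{1:T})\le\lambda_1\bar c+g(\bar y)\le\lambda_1C\,\bar c^*+g(\bar y^*)+E\le\lambda_1C\operatorname{cost}(x^*_{1:T})+E .$$

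This is (6). Item 1 follows by substituting its parameters into $\eta Z^2R/(2l)+B_1$, and item 2 by substituting into $\eta Z^2R/(2l)+B_2$.

For item 3, the two entries of the maximum defining $C$ are $C_*$ and $1+\beta_1/(mC_*)$. They are equal because $C_*^2-C_*=\beta_1/m$. Hence $C=C_*$, and $E\to0$ under the stated conditions. ∎
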